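# Accelerated Implicit Regularization for Sparse Recovery with Scalar Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the parametrization $w=u\odot u-v\odot v$ recovers sparse signals without a penalty. With a constant step size, its iteration count is proportional to the ratio $\kappa$ between the largest coefficient and the accuracy sought. The known remedy gives each coordinate its own step size. We ask what can be achieved when all coordinates share one.

Assume restricted isometry with $\delta\lesssim1/(\sqrt k\log\kappa)$, noise correlations below the target accuracy, and a polynomially small initialization $\alpha$. We give an explicit predetermined schedule that needs only $\sqrt\kappa\,\mathrm{polylog}(\kappa)\log\alpha^{-1}$ iterations and keeps the minimax and dimension-free guarantees. When the sparsity $k$ exceeds $\sqrt\kappa\log\alpha^{-1}$, this is optimal up to the polylogarithmic factor among positive schedules that are linearly stable at the solution. For orthogonal designs, we also show that an unstable schedule, with a smaller initialization and tiny prescribed perturbations, needs only polylogarithmically many iterations.

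## 1 Introduction

In sparse linear regression, a vector $w^\star\in\mathbb R^d$ with $k$ non-zero entries is estimated from $y=Xw^\star+\xi\in\mathbb R^n$. Vaškevičius, Kanade and Rebeschini [1] showed that no penalty is needed. One writes $w=u\odot u-v\odot v$, starts gradient descent near the origin and stops early. The estimator is minimax optimal, and its error does not depend on $d$ when the signal is strong.

The cost of this method depends on the dynamic range of the signal. A fitted coordinate of size $1$ creates curvature of order $1$, which limits a constant step size. A coordinate of size $1/\kappa$ then takes about $\kappa\log\alpha^{-1}$ iterations to grow from the initialization $\alpha$. To avoid this, [1] introduces a diagonal preconditioner that repeatedly doubles the step sizes of the coordinates not yet fitted.

That preconditioner compares every coordinate with a threshold, so it performs an explicit form of variable selection. This suggests a question: *how fast can implicit regularization be if the only control is one learning rate, shared by all coordinates?*

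### 1.1 Our Contributions

Our main result is that a scalar schedule reduces the dependence on $\kappa$ to $\sqrt\kappa$, up to logarithmic factors. It holds under the restricted isometry condition of [1] and uses no momentum, thresholding or line search. Most of the steps are short, but some exceed the usual stability limit by a factor of nearly $\kappa$. The off-support coordinates nevertheless stay negligible throughout.

We then prove a nearly matching lower bound, for large enough $k$, over positive schedules that do not strongly amplify perturbations of the solution. It applies even to schedules chosen with knowledge of $w^\star$.

Finally, we show what instability can buy. For orthogonal designs, a few enormous steps followed by a geometric warm-up equalize the curvatures of the signal coordinates, so that gradient descent builds its own preconditioner. This construction needs tiny prescribed perturbations of the iterates.

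### 1.2 Related Work

**Implicit Regularization.** The constant step size guarantee of [1] is linear in $\kappa$. Related guarantees appear in [2] and, for deeper parametrizations, in [3]. The papers [4, 5] study how large steps change the solution that is selected. We know of no earlier guarantee for this parametrization that uses scalar steps and is sublinear in $\kappa$.

**Step Size Schedules.** Chebyshev steps give the rate $\sqrt\kappa$ on quadratics [6]. Stable orderings are studied in [7, 8], and steps with the arcsine distribution in [9]. Beyond quadratics, the silver schedule achieves $\kappa^{0.786\ldots}$ on smooth strongly convex functions [10], and random steps achieve the accelerated rate on separable strongly convex functions [11]. Our objective is neither convex nor separable, and we must control the path in $\ell_\infty$, since reaching a minimizer would overfit.

Our schedule modifies the Chebyshev density. The idea of following a stiff flow with explicit steps comes from stabilized Runge–Kutta methods [12]. Our control of the off-support coordinates adapts an argument for Bregman flows [13].

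**Edge of Stability.** Unstable steps and warm-up are known to lower curvature [14, 15, 16]. Theorem 3 uses this mechanism.

## 2 Model and Algorithms

Products of vectors are coordinate-wise. We write $\|\cdot\|$ for the $\ell_\infty$ norm and for the operator norm it induces. The symbols $c$, $C$, $\lesssim$ and $O(\cdot)$ refer to absolute constants.

Let $S$ be the support of $w^\star$, let $w^\star_{\min}=\min_{i\in S}|w_i^\star|$, and let $\nu=\|X^\top\xi/n\|$. Let $\widehat w$ be the oracle least squares estimator supported on $S$. We rescale the data so that $\|w^\star\|\le1$. The scale can be estimated as in [1, Theorem 2].

**Definition 1.** The matrix $X/\sqrt n$ satisfies the $(\delta,k)$-RIP if $\big|\|Xw\|_2^2/n-\|w\|_2^2\big|\le\delta\|w\|_2^2$ for all $k$-sparse $w$.

Gradient descent on $\|X(u^2-v^2)-y\|_2^2/n$ with learning rates $\eta_t=h_t/8$ reads
$$u_{t+1}=u_t(1+h_tg_t/2),\qquad v_{t+1}=v_t(1-h_tg_t/2),\qquad g_t=X^\top(y-Xw_t)/n,\tag{1}$$
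where $w_t=u_t^2-v_t^2$ and $u_0=v_0=\alpha\mathbf 1$. We call the scalar $h_t$ the step. With $m_t=u_t^2+v_t^2$,
$$w_{t+1}=w_t+h_tg_t\big(m_t+h_tg_tw_t/4\big),\qquad u_{t+1}v_{t+1}=u_tv_t\big(1-h_t^2g_t^2/4\big).\tag{2}$$

Let $\varphi(\sum_ib_i2^i)=\sum_ib_i2^{-i-1}$, with $b_i\in\{0,1\}$, be the van der Corput sequence. Put $x_t=|\varphi(t)-1/3|$. Given $\kappa\ge4$, set
$$\gamma=\frac{c_0}{\log\kappa},\qquad p=\frac2{1+2\gamma},\qquad K=\gamma^{-C_1},\qquad \varepsilon=K^{-4},\qquad L=\log\alpha^{-1}.$$
The absolute constants $C_1,C_2$ are chosen large, and then $c_0$ is chosen small.

**Algorithm 1.** The *block at level* $\rho$ is the sequence
$$h_t=\min\{\bar h,\ \gamma^3x_t^{-p}\},\quad 0\le t<N,\qquad \bar h=\frac{\varepsilon}{K^2\rho},$$
where $N$ is the largest integer for which $B=\sum_{t<N}h_t\le\varepsilon/\rho$. Let $\rho_j=2^{1-j}$, and let $J$ be the first index with $\rho_J\le1/\kappa$. For $j=0,\dots,J$, run (1) through $R=\lceil C_2L/\varepsilon\rceil$ copies of the block at level $\rho_j$.

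The schedule depends only on $\kappa$ and $\alpha$. Every block satisfies $B\ge\varepsilon/(2\rho)=K^2\bar h/2$.

## 3 Main Results

**Theorem 1.** Let $\kappa\ge4$ and $\|w^\star\|\le1$. Suppose that $X/\sqrt n$ satisfies the $(\delta,k+1)$-RIP and that, for a small enough absolute constant $c$,
$$\delta\le\frac c{\sqrt k\log\kappa},\qquad \nu\le\frac c\kappa,\qquad \alpha\le\frac c{(d\kappa)^4}.$$
Then Algorithm 1 performs $T\lesssim\sqrt\kappa\,(\log\kappa)^C\log\alpha^{-1}$ iterations, and
$$|w_{T,i}-w_i^\star|\le\begin{cases}1/\kappa&i\in S,\\ \alpha&i\notin S.\end{cases}$$
If also $w^\star_{\min}\ge2/\kappa$, then $\|w_T-\widehat w\|\le\alpha^{1/4}$.

Here $\kappa$ plays the role of the effective condition number in [1], where a constant step size needs $O(\kappa\log\alpha^{-1})$ iterations.

**Corollary 1 (Minimax and Oracle Rates).** Let $\xi$ have independent $\sigma^2$-sub-Gaussian entries, and take $\kappa=c\sqrt n/(4\sigma\sqrt{\log 2d})$. Assume the conditions of Theorem 1 other than the one on $\nu$. With probability at least $1-1/(8d^3)$,
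$$\|w_T-w^\star\|_2^2\lesssim k\sigma^2\log(2d)/n.$$
On the same event, if $w^\star_{\min}\ge2/\kappa$, then $\|w_T-\widehat w\|_2^2\lesssim\sigma^2/n$.

For polynomially small $\alpha$, the iteration count falls from $\widetilde O(\sqrt n/\sigma)$ to $\widetilde O(n^{1/4}/\sqrt\sigma)$.

To state the lower bound, let $X^\top X/n=I$, $\xi=0$ and $w^\star\succcurlyeq0$. At the minimizer $(u,v)=(\sqrt{w^\star},0)$, the derivative of $u_{T,i}$ with respect to $u_{0,i}$ is $P(w_i^\star)$, where $P(a)=\prod_{t<T}(1-h_ta)$. We call a schedule *stable at* $w^\star$ if
$$\max_{i\in S}|P(w_i^\star)|\le\alpha^{-1/2}.$$
This allows very large amplification. Algorithm 1 satisfies $|P|\le1$ on $[0,1]$.

**Theorem 2 (Stable Schedules).** Let $\kappa\ge4$, $2\le k\le d$, $\alpha\le c(d\kappa)^{-4}$, $X^\top X/n=I$ and $\xi=0$. There is a $k$-sparse $w^\star$ with non-zero entries in $[2/\kappa,1]$ with the following property. Every positive schedule that is stable at $w^\star$ and achieves $\|w_T-w^\star\|\le1/\kappa$ has
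$$T\ge\min\{k-1,\ c\sqrt\kappa\log\alpha^{-1}\}.$$
Every schedule with $0<h_t\le2$ that achieves this accuracy has $T\gtrsim\kappa\log\alpha^{-1}$.

Our last result leaves the class of stable schedules. A *nudge* replaces $u$ by $(1+\varsigma)u$ for a scalar $\varsigma>0$.

**Theorem 3 (An Unstable Schedule).** Let $\kappa\ge4$ and $0<\beta\le1/(4\kappa)$. There are an initialization $\alpha$, a positive schedule of length $T\lesssim\log^2\kappa\,\log^2\beta^{-1}$, and nudges at prescribed times whose factors have product at most $1+\beta$, all depending only on $\kappa$ and $\beta$, with the following property. If $X^\top X/n=I$, $\|w^\star\|\le1$ and $\nu\le1/(8\kappa)$, then

- $\|w_T-w^\star\|\le1/\kappa$;
- $|w_{T,i}-\widehat w_i|\le\beta$ whenever $w_i^\star=0$ or $|w_i^\star|\ge2/\kappa$.

Theorem 2 remains true when such nudges are allowed, so they cannot produce this speed-up within the stable class. The iterates in Theorem 3 become extremely large, and we do not propose it as a practical method.

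## 4 Proof Sketch

A block is designed to imitate gradient flow for time $B$ using about $\sqrt B$ steps. Two difficulties arise that are absent for quadratics.

**Errors Before Long Steps.** Small coordinates keep moving, and this continually disturbs the fitted ones. A long step can multiply such a disturbance by nearly $\kappa$. The Chebyshev density corresponds to $p=2$ and provides no damping. Taking $p$ slightly below $2$ makes a mode of curvature $a$ forget its past in about $a^{-1/2}$ steps, up to logarithmic factors. The van der Corput ordering ensures that such a window contains at most one exceptionally long step.

**Control in $\ell_\infty$.** The Hessian is not diagonal, and passing through $\ell_2$ would lose a power of $k$. We instead bound the step polynomials on a complex sector of half-angle $\gamma$ and apply Cauchy's formula. This requires $\delta\sqrt k\lesssim\gamma$ and costs a factor $\kappa^\gamma$ in time. The choice $\gamma\asymp1/\log\kappa$ makes that factor constant and gives the RIP condition of [1].

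## 5 Further Improvements

The logarithmic exponent in Theorem 1 is large and has not been optimized, so the gain we prove is asymptotic. We do not know whether Theorem 3 extends to RIP designs, or whether its nudges can be removed. Both extensions together would show that scalar steps can fully replace the preconditioner of [1].

## Appendix A: Products of Steps

Throughout, $\gamma$ is smaller than a suitable absolute constant. In particular, $5/3<p<2$.

A *window* is a finite set of consecutive non-negative integers. Its *peak* $t^*$ is the index minimizing $x_t$. The map $\varphi$ sends any $2^j$ consecutive integers to distinct dyadic intervals of length $2^{-j}$, and $1/3$ is at distance $2^{-j}/3$ from $2^{-j}\mathbb Z$. For a window of length $\ell$, taking $\ell\le2^j<2\ell$ therefore gives
$$x_t\ge\frac1{6\ell}\quad(t\ne t^*),\qquad\sum_{t\ne t^*}x_t^{-p}\lesssim\ell^p.\tag{3}$$
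If the window starts at $0$, its image lies in $2^{-j}\mathbb Z$, so $x_{t^*}\ge1/(6\ell)$ as well.

**Lemma 1.** Let $0<|\zeta|\le10$, $|\arg\zeta|\le\gamma$ and $\omega=(\gamma^3|\zeta|)^{1/p}$. For every window $I$ of length $\ell$,
$$\prod_{t\in I\setminus\{t^*\}}|1-\gamma^3x_t^{-p}\zeta|\le W(\ell\omega),\qquad W(M)=(2+M)^Ce^{-\gamma M}.$$

*Proof.* Put $\psi=\arg\zeta$ and $F(y)=\log\big|1-e^{i\psi}|y|^{-p}\big|$. The logarithm of the $t$-th factor is $F(x_t/\omega)$.

*Step 1: the integral.* The identity $\int_0^\infty\log(1+ay^{-p})\,dy=\pi a^{1/p}/\sin(\pi/p)$ extends analytically from $a>0$ to $\mathbb C\setminus(-\infty,0]$. Take real parts at $a=-e^{i\psi}$, using continuity when $\psi=0$. Since $1/p=1/2+\gamma$,
$$\int_{\mathbb R}F=\frac{2\pi\cos((\pi-|\psi|)/p)}{\sin(\pi/p)}\le-2\pi\gamma.$$

*Step 2: lattice sums.* Let $(y_i)_{i\in\mathbb Z}$ be a shifted lattice with spacing $\Delta\le1/8$, and let $y_0\neq0$ be its point nearest to $0$. Let $\bar F_i$ be the mean of $F$ on the cell $[y_i-\Delta/2,y_i+\Delta/2]$.

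For $y>0$ we have $|y^p-e^{i\psi}|\ge|y-1|\max(1,y)^{p-1}$. Differentiating twice gives $|F''(y)|\lesssim\operatorname{dist}(y,\{0,\pm1\})^{-2}$. Hence the differences $|F(y_i)-\bar F_i|$ sum to $O(1)$ over the cells at distance at least $\Delta$ from $\{0,\pm1\}$.

There are $O(1)$ other cells, each contained in the $2\Delta$-neighbourhood of one of these three points. Near $\pm1$ we have $F(y)=\log\big(\big||y|-1\big|+|\psi|\big)+O(1)$. Near $0$ we have $F(y)=-p\log|y|+O(1)$ and $F\ge0$. So these cells satisfy $F(y_i)\le\bar F_i+C$ when $i\ne0$. Altogether,
$$\sum_{i\ne0}F(y_i)+\bar F_0\le-\frac{2\pi\gamma}\Delta+C,\qquad\bar F_0\ge0,\qquad F(y_0)\le\bar F_0+2\log\frac\Delta{|y_0|}+C.$$

*Step 3: dyadic windows.* Let $q_0$ be the least power of two that is at least $8/\omega$. Consider a window $[iq,(i+1)q)$, where $q\ge q_0$ is a power of two. Its points $(\varphi(t)-1/3)/\omega$ form the part of a lattice of spacing $1/(q\omega)$ that lies in $[-1/(3\omega),2/(3\omega))$.

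The remaining lattice points have $F(y)\ge-2|y|^{-p}$. They contribute at least $-Cq\omega^p\ge-\gamma q\omega$, because $\omega^{p-1}\le(10\gamma^3)^{2/5}$. Writing $x$ for the value at this window's peak, we obtain
$$\sum_tF(x_t/\omega)\le-\gamma q\omega+C+2\log\frac1{qx}.\tag{4}$$
If the peak is left out of the sum, the last term can be dropped.

*Step 4: general windows.* Split $I$ into at most two end pieces shorter than $q_0$ and maximal dyadic windows of lengths at least $q_0$. By (3), applied both to the piece and to $I$, an end piece contributes at most $C\log(2+\ell\omega)$ once $t^*$ is omitted.

There are $O(\log(2+\ell\omega))$ dyadic windows, and they form at most two runs of strictly monotone lengths. Within one run, list those not containing $t^*$ by their lengths $q_1<q_2<\cdots$, and write their peak values as $1/(12a_j)$.

For $i<j$, both peaks lie in a window of length at most $2q_j$, so (3) gives $\min(a_i,a_j)\le q_j$. The intervals $(q_j,a_j)$ with $a_j>q_j$ are therefore disjoint. By (3) applied to $I$, they lie in $[q_0,\ell]$. Thus $\sum_j\log^+(a_j/q_j)\le\log^+(\ell/q_0)$. Summing (4) and using $q_0\omega\le16$ finishes the proof. ∎

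For a block, define $P_{s,t}(\zeta)=\prod_{s\le i<t}(1-h_i\zeta)$. Define entire functions $\Phi,\Phi_1$ by
$$\Phi(\zeta)=P_{0,N}(\zeta)-e^{-B\zeta}=\zeta\Phi_1(\zeta).$$

**Lemma 2.** Let $H=DG$, where $D$ is diagonal with entries in $[0,5]$ and $\|G-I\|\le\gamma/4$. For every block of Algorithm 1 and all $t\le N$,
$$\|P_{0,t}(H)\|\le K,\quad\sum_{s<t}h_s\|P_{s+1,t}(H)\|\le KB,\quad\|\Phi(H)\|\le\frac1K,\quad\|\Phi_1(H)\|\le\frac BK.$$

*Proof.* Let $\Omega=\{|\zeta|<10,\ |\arg\zeta|<\gamma\}\cup\{|\zeta|<1/B\}$. We first show that on $\overline\Omega$,
$$|P_{0,t}|\le\gamma^{-C},\qquad\sum_{s<t}h_s|P_{s+1,t}|\le\gamma^{-C}B,\qquad|\Phi|\le\gamma^{-C}K^{-2}\min(1,B|\zeta|),\tag{5}$$
with $C$ independent of $C_1$.

*Small $\zeta$.* If $|\zeta|\le1/B$, all the products are at most $e$ in modulus. If $\zeta$ is in the sector and $\bar h|\zeta|\le1$, both $|1-h_s\zeta|$ and $|e^{-h_s\zeta}|$ are at most $e^{-h_s|\zeta|/4}$. In either case the first two bounds follow. Telescoping gives $|\Phi|\lesssim\bar hB|\zeta|^2e^{-B|\zeta|/4}$, which implies the third.

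*Large $\zeta$.* Now let $\zeta$ be in the sector with $\bar h|\zeta|\ge1$. The function $h\mapsto|1-h\zeta|$ increases for $h\ge1/|\zeta|$, so Lemma 1 also holds for the capped steps. By (3), the non-peak steps in a window of length $\ell$ satisfy
$$\sum_{s\ne t^*}h_s|\zeta|\lesssim(\ell\omega)^p.\tag{6}$$

For a window starting at $0$, the peak obeys the same bound. Hence $|P_{0,t}|\lesssim(1+t\omega)^2W(t\omega)$, and so
$$|P_{0,t}|\le\gamma^{-C}/(1+t\omega).$$
This proves the first bound. By (6), any $\lceil1/\omega\rceil$ consecutive steps sum to $O(\bar h)$. As $B\ge K^2\bar h/2$, it follows that $1+N\omega\gtrsim K^2$. Together with $|e^{-B\zeta}|\lesssim K^{-2}$, this proves the third bound.

For the second bound, group the indices $s$ by $i=\lfloor(t-s-1)\omega\rfloor$. Group $i$ lies in a window that ends at $t-1$ and has length at most $(i+2)/\omega$. Put $W_i=(3+i)^Ce^{-\gamma i}$.

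- If $s$ is not the peak of this window, use $|P_{s+1,t}|\le2\bar h|\zeta|W_i$ and sum over $s$ using (6).
- If $s$ is the peak, then $h_s\le\bar h$, and (6) gives $|P_{s+1,t}|\lesssim(i+2)^2W_i$.

The group contributes $O(\bar h(i+2)^2W_i)$. Summing over $i$ completes the proof of (5).

*Matrices.* For $\zeta\notin\Omega$ and $a\in[0,5]$, we have $|\zeta-a|\ge\frac\gamma2\max(|\zeta|,a)$. The factorization
$$\zeta-H=(\zeta-D)\big(I-(\zeta-D)^{-1}D(G-I)\big)$$
then gives $\|(\zeta-H)^{-1}\|\le4/(\gamma|\zeta|)$. In particular, $\Omega$ contains the spectrum of $H$. By Cauchy's formula, every entire $f$ satisfies
$$\|f(H)\|\lesssim\frac1\gamma\oint_{\partial\Omega}|f(\zeta)|\frac{|d\zeta|}{|\zeta|}.$$
Since $B\le2\kappa$, we have $\oint_{\partial\Omega}|d\zeta|/|\zeta|\lesssim1/\gamma$. Apply this to (5), taking the sum over $s$ inside the integral, and choose $C_1$ large enough. ∎

For scalars $a\in[0,1]$, Lemma 2 gives $|P_{0,N}(a)|\le e^{-Ba}+\min(1,Ba)/K\le1$. This proves the stability claimed in Section 3.

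## Appendix B: Proof of Theorem 1

Let $G=X_S^\top X_S/n$, and let $z_i=X_S^\top X_i/n$ for $i\notin S$. The RIP and Cauchy–Schwarz give
$$\|G-I\|\le\delta\sqrt k\le\gamma/4,\qquad\|z_i\|_1\le\delta\sqrt k.$$
Thus $\|G^{-1}\|\le2$, $\|\widehat w-w^\star\|\le2\nu$ and $\|\widehat w\|\le2$. Set
$$r_t=\widehat w_S-w_{t,S},\qquad b_t=X_S^\top X_{S^c}w_{t,S^c}/n,$$
so that $g_{t,S}=Gr_t-b_t$.

In the next lemma, time is counted from the start of a block and all vectors are restricted to $S$.

**Lemma 3.** Consider a block at level $\rho_j$, and let $\alpha^{1/4}\le\rho\le\rho_j$. Suppose that $\|r_0\|\le\rho$, that $u_0,v_0$ are positive, and that $u_0v_0\preccurlyeq\alpha^2$. As long as $\|b_s\|\le\varepsilon\rho^2$ for all $s\le t$, the vectors $u_{t+1},v_{t+1}$ are positive and
$$\|g_t\|\le4K\rho,\qquad\|r_{t+1}\|\le2K\rho,\qquad\|m_{t+1}\|\le10.$$
If the bound on $b_s$ holds throughout the block, then
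$$r_{N,i}=(1-a_i)r_{0,i}+a_i\chi_i,\qquad a_i=1-e^{-Bm_{0,i}},\qquad|\chi_i|\le\rho/8.\tag{7}$$

*Proof.* We repeatedly use $B\rho\le\varepsilon$ and $|w|\preccurlyeq m\preccurlyeq|w|+2uv$. In particular, $\|m_0\|\le5$. Put $D=\operatorname{diag}(m_0)$, $H=DG$ and $\widetilde m_t=m_t+h_tg_tw_t/4$. By (2),
$$r_{t+1}=(I-h_tH)r_t+f_t,\qquad f_t=h_tDb_t-h_tg_t(\widetilde m_t-m_0).$$
We prove by induction that $\|r_{t+1}\|\le2K\rho$ and
$$|f_{t,i}|\le CK^2\varepsilon\rho\,\frac{h_t}B\min(1,Bm_{0,i}).\tag{8}$$

Assume both statements at all earlier times. Then $\|g_s\|\le4K\rho$ for $s\le t$, so $\sum_{s\le t}h_s\|g_s\|\le4KB\rho\le4K\varepsilon$. Hence $u$ and $v$ stay positive, their product does not increase, and $m_t$, $m_{t+1}$ and $\widetilde m_t$ all equal $m_0(1+O(KB\rho))$.

Since $h_tg_t\widetilde m_t=r_t-r_{t+1}$, this gives the preliminary bound
$$\|f_t\|\lesssim K\varepsilon\|r_{t+1}-r_t\|+\varepsilon\rho.$$
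Insert it, together with (8) for $s<t$, into
$$r_{t+1}=P_{0,t+1}(H)r_0+\sum_{s<t}P_{s+1,t+1}(H)f_s+f_t.$$
Lemma 2 yields $\|r_{t+1}\|\le K\rho+CK^3\varepsilon\rho+CK\varepsilon\|r_{t+1}\|$. As $\varepsilon=K^{-4}$, we conclude that $\|r_{t+1}\|\le2K\rho$.

It follows that $\|h_tg_t\widetilde m_t\|\le4K\rho$, and so $\|\widetilde m_t-m_t\|\lesssim K\rho$. Also $\|m_t-m_0\|\le\|w_t-w_0\|+2\alpha^2\lesssim K\rho$. Combining these with the relative bound above,
$$|\widetilde m_{t,i}-m_{0,i}|\lesssim K\rho\min(1,Bm_{0,i}).$$
With $\rho\le\varepsilon/B$ and the bound on $b_t$, this proves (8), with a constant that does not depend on the induction.

To prove (7), write
$$r_N=e^{-BH}r_0+\Phi(H)r_0+e_N,\qquad e_t=r_t-P_{0,t}(H)r_0.$$
We treat the three terms in reverse order.

- Lemma 2 and (8) give $\|e_t\|\lesssim\rho/K$. Moreover, $e_{N,i}=\sum_sf_{s,i}-m_{0,i}\sum_sh_s(Ge_s)_i$. Thus $|e_{N,i}|\lesssim(\rho/K)\min(1,Bm_{0,i})$.
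- The vector $\Phi(H)r_0=DG\Phi_1(H)r_0$ obeys the same coordinate-wise bound, by Lemma 2.
- Diagonal dominance gives $\|I-\tau H\|\le1$ for small $\tau\geq0$, so $\|e^{-\tau H}r_0\|\le\rho$ for all $\tau\ge0$. Variation of constants in coordinate $i$ then gives $|(e^{-BH}r_0)_i-(1-a_i)r_{0,i}|\le a_i\gamma\rho/4$.

Since $\min(1,Bm_{0,i})\le2a_i$, we obtain (7). ∎

**Progress on the Support.** Suppose for now that
$$0<u_{s,i},\,v_{s,i}\le\sqrt\alpha\qquad(i\notin S)\tag{9}$$
holds up to the current time. Then $\|b_s\|\le d\alpha\le\varepsilon\sqrt\alpha$, as Lemma 3 requires. We show inductively that $\|r\|\le\rho_j$ at the start of every block of stage $j$, and that $\|r\|\le\rho_j/2$ at the end of that stage.

By Lemma 3, the steps taken so far satisfy, for $i\in S$,
$$\sum_sh_s^2g_{s,i}^2\le(J+1)R(4K\varepsilon)^2\le L.\tag{10}$$
By (2), it follows that $m_i\ge\max(|w_i|,\alpha^3)$.

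Take $\rho=\rho_j$. Equation (7) is a convex combination, so it preserves both $|r_i|\le\rho$ and $|r_i|\le\rho/2$. Suppose that $r_i>\rho/2$; the negative case is symmetric. After the next block we have $r_i\ge-\rho/8$, and $w_i$ has increased by at least
$$\tfrac38a_i\rho\ge\tfrac3{32}\min(\rho,\varepsilon m_i).$$
While $r_i>\rho/2$, the minimum can equal $\rho$ in at most six blocks. Every other block increases $\operatorname{arsinh}(w_i/\alpha^3)$ by at least an absolute constant times $\varepsilon$. Since $|w_i|\le4$ at block boundaries, there are $O(L/\varepsilon)$ such blocks. So $R$ blocks suffice when $C_2$ is large enough.

**Control off the Support.** Assume (9) up to time $t$. For $i\in S$, the bounds $u_{t+1,i}^2,v_{t+1,i}^2\le10$, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and (10) imply
$$\Big|\sum_{s\le t}h_sg_{s,i}\Big|\le3L.$$
The sum of all steps of the algorithm is $O(\kappa L)$. As $r_s=G^{-1}(g_{s,S}+b_s)$, we deduce that $\|\sum_{s\le t}h_sr_s\|\le8L$.

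For $i\notin S$,
$$|g_{s,i}-z_i^\top r_s|\le2\nu+2d\alpha\le4c/\kappa.$$
Together with Lemma 3, this gives $h_s|g_{s,i}|\le1$, so $u_i$ and $v_i$ stay positive. For small enough $c$, it also gives
$$\Big|\sum_{s\le t}h_sg_{s,i}\Big|\le8\delta\sqrt k\,L+O(cL)\le L.$$
Hence $u_{t+1,i},v_{t+1,i}\le\alpha e^{L/2}=\sqrt\alpha$. By induction, (9) holds at all times.

**Conclusion.** We have shown that $|w_{T,i}|\le\alpha$ off $S$ and that $\|r_T\|\le1/(2\kappa)$. The first error bound follows because $2\nu\le1/(2\kappa)$.

If $w^\star_{\min}\ge2/\kappa$, then $m_i\ge|w_i|\ge\rho_J/2$ for $i\in S$ at the start of every block of stage $J$. So $a_i\ge\varepsilon/8$. Applying (7) with successively smaller $\rho$ gives
$$\|r_T\|\le\max\{\alpha^{1/4},(1-\varepsilon/10)^R\rho_J\}=\alpha^{1/4}.$$

Finally, if $2^j\ge(\bar h/\gamma^3)^{1/p}$, then any $2^j$ consecutive steps include one equal to $\bar h$. A block has at most $K^2$ such steps, and $\bar h\le\kappa$. Therefore
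$$N\lesssim K^2(\kappa/\gamma^3)^{1/2+\gamma}\lesssim K^2\gamma^{-3}\sqrt\kappa.$$
Multiplying by the number of blocks, $(J+1)R$, gives the bound on $T$. ∎

**Proof of Corollary 1.** Each entry of $X^\top\xi/n$ is $(2\sigma^2/n)$-sub-Gaussian. A union bound gives $\nu\le4\sigma\sqrt{\log(2d)/n}=c/\kappa$ with the stated probability. By Theorem 1, the two squared errors are at most $k\kappa^{-2}+d\alpha^2$ and $d\sqrt\alpha\le1/(d\kappa^2)$ respectively. ∎

## Appendix C: Proof of Theorem 2

Let $\lambda=2/\kappa$. Take $w_1^\star=\lambda$, and let $w_2^\star,\dots,w_k^\star$ be the $k-1$ Chebyshev nodes of $[\lambda,1]$.

Until $|w_{t,1}|$ first reaches $1/\kappa$, we have $|g_{t,1}|\le2\lambda$. At that time,
$$\kappa^{-1/2}\le\max(|u_{t,1}|,|v_{t,1}|)\le2\alpha P(-\lambda),\tag{11}$$
where the factor $2$ allows for nudges. If all $h_t\le2$, then $P(-\lambda)\le e^{2\lambda T}$, which proves the second claim.

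Now let the schedule be stable, with $T<k-1$. Expand $P$ in the Chebyshev polynomials of $[\lambda,1]$. Discrete orthogonality at the nodes bounds each coefficient by $2\alpha^{-1/2}$.

The affine map from $[\lambda,1]$ to $[-1,1]$ sends $-\lambda$ to a point of modulus at most $1+8\lambda\le\cosh(4\sqrt\lambda)$. Hence
$$P(-\lambda)\le2d\,\alpha^{-1/2}e^{4T\sqrt\lambda}.$$
Since $4d\sqrt\kappa\le\alpha^{-1/4}$, comparison with (11) gives $4T\sqrt\lambda\ge L/4$. ∎

## Appendix D: Proof of Theorem 3

Notation in this appendix is local. The coordinates decouple, so fix one. Let $z$ be its entry of $X^\top y/n$, and let $r=z-w$. Note that $|z|\le2$ and $g=r$.

Fix a small absolute constant $a>0$, and then a large constant $C_3$. With $C_4$ large in terms of both, set
$$\lambda=\frac1{4\kappa},\qquad N=\lceil C_4\log\beta^{-1}\rceil,\qquad Q=(4/\lambda)^{2N},$$
$$H=Q^4,\qquad\varsigma=Q^{-3},\qquad\alpha=(H\lambda)^{-N},\qquad M=\lceil C_3\log Q\rceil.$$

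**The Schedule.** First take $N$ steps of size $2H$. Then run stages with $h=(1+a/4)^j/Q$ for $j=0,1,\dots$, ending with the first stage in which $h\ge2^{-N}$. Each stage consists of one nudge, $M$ steps of size $h$, and $M$ steps of size $h/2$.

There are $O(\log Q)$ stages. So $T\lesssim\log^2Q\lesssim\log^2\kappa\log^2\beta^{-1}$, and the nudge factors have product at most $1+\beta$.

**The Initial Steps.** By induction on $t<N$, we have $|g_t|\le3$ and $u_t^2,v_t^2\le\alpha^2(4H)^{2t}\le1/H$. So $|g_t-z|\le1/H$. Now
$$|u_N|=\prod_{t<N}\frac{|g_t+1/H|}\lambda,\qquad|v_N|=\prod_{t<N}\frac{|g_t-1/H|}\lambda.$$
It follows that $u_N^2$ and $v_N^2$ are both within $Q/H=\varsigma$ of $(z/\lambda)^{2N}$. In particular, $|w_N|\le2\varsigma$ and $|u_Nv_N|\le Q/4$. Signs do not affect the evolution of the squares, so we may assume $u_N,v_N\ge0$.

**Rescaled Dynamics.** Within a stage, put
$$s=huv,\qquad x=hr/2,\qquad\zeta=hz/2,\qquad\mu=hm/2=\sqrt{s^2+(\zeta-x)^2}.$$
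By (2), a step of size $\theta h$, with $\theta\in\{1/2,1\}$, acts as
$$s'=s(1-\theta^2x^2),\qquad x'=x\big(1-2\theta\mu-\theta^2x(\zeta-x)\big).\tag{12}$$
We have $|\zeta|\le h\le a$. So when $s\ge1/4$, the multiplier of $x$ is
$$1-2\theta s+O(x^2+a^2),\tag{13}$$
with a constant independent of $a$. In particular, half steps contract $|x|$ by a factor at most $4/5$ when $1/4\le s\le1+2a$ and $x^2\le a$.

**Dormant Stages.** Call a stage *dormant* if $s<1/2$ at its start and at the start of all earlier stages. The first stage is dormant.

We claim that $|r|\le|z|+\beta$ throughout the dormant stages. While this holds, $|x|\le3h/2$ and $\mu\le3/4$. Since $|\zeta-x|\le\mu$, the multiplier in (12) lies in $[-1,1]$. Each nudge changes $r$ by at most $3\varsigma u^2\le6Q^{-2}$, and there are $O(\log Q)$ nudges. This proves the claim.

Over all dormant stages, $\sum|x|\lesssim M2^{-N}\lesssim N^22^{-N}$, which is small. So $u$ and $v$ change by at most a factor of $2$ in total. There are two consequences.

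- If $|z|\le\lambda/2$, every stage is dormant and $|w_T|\le4(4^{-N}+\varsigma)\le\beta$.
- If $|z|\ge2\lambda$, the last stage is not dormant, since otherwise it would start with $s\ge2^{-N}(4^N-\varsigma)/4>1/2$.

**The Other Stages.** We claim that every non-dormant stage starts with
$$1/2\le s\le1+a,\qquad|x|\le\varsigma^2,\tag{14}$$
and ends with $|x|\le\varsigma^2/2$. For the first such stage, (14) follows from the half steps of the preceding stage, during which $1/4\le s\le(1+\varsigma)/2$.

Assume (14). Since $hu^2=\mu+\zeta-x\in[1/4,2]$, the nudge leaves
$$\varsigma/5\le|x_0|\le3\varsigma,\qquad 1/2\le s_0\le1+2a.$$
Let $t_1$ be the smaller of $M$ and the first time at which $s<1-a$. In the next three paragraphs, implied constants do not depend on $a$.

*Before $t_1$.* As long as $x_t^2\le a$, (12) and (13) give
$$x_{t+1}^2-x_t^2\lesssim a\,x_t^2\lesssim a(s_t-s_{t+1}).$$
Also $s_0-s_{t+1}\le5a$. Summing shows that $x_t^2\lesssim a^2$ for all $t\le t_1$. For small $a$, this also maintains the assumption $x_t^2\le a$.

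*After $t_1$.* As long as $s\ge1/4$, (13) shows that every remaining step contracts $|x|$ by a factor at most $1-a$. So $s$ stays above $s_{t_1}(1-x_{t_1}^2/a)$. This quantity is $1-O(a)$ if $t_1>0$, and it is at least $s_0(1-9\varsigma^2/a)$ if $t_1=0$. In both cases $s$ stays above $1/4$, and it is at least $1/2$ once $h$ is multiplied by $1+a/4$. The $M$ half steps leave $|x|\le\varsigma^2/2$.

*The curvature falls.* If $s>1+a/2$ held during all $M$ full steps, (13) would give $|x_M|\ge(\varsigma/5)(1+a/2)^M>1$. This contradicts $x_M^2\lesssim a^2$. So the stage ends with $s\le1+a/2$, and the next one starts with $s\le1+a$. This proves the claim.

**Conclusion.** If the last stage is not dormant, then $|w_T-z|\le\varsigma^22^N\le\beta$. If it is dormant, then $|z|<2\lambda$ and $|w_T-z|\le2\lambda+\beta$. In either case,
$$|w_T-w^\star|\le2\lambda+\beta+\nu\le1/\kappa.$$
If $w^\star=0$, then $|z|\le\lambda/2$ and $\widehat w=0$. If $|w^\star|\ge2/\kappa$, then $|z|\ge2\lambda$ and $\widehat w=z$. Both cases give $|w_T-\widehat w|\le\beta$. ∎
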